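# The Exponential Aperture Loss of Spatial Smoothing and Its Removal on Uniform Linear Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial smoothing lets subspace methods handle coherent sources at the price of a reduced aperture. For $K$ Gaussian sources in white Gaussian noise, we show that this price can be exponential in $K$. On a uniform linear array (ULA) of $N\ge 2K$ sensors, with $K$ a multiple of four, we exhibit sources $1.5$ Rayleigh lengths apart whose Cramér–Rao bound (CRB) is polynomial in $N$. Yet the asymptotic variance of spatial-smoothing ESPRIT is at least $e^{cK}/N^{C}$ for every subarray size that restores the rank. Sparse arrays also suffer: at a fixed noise level, any fixed smoothing scheme with $K\,\mathrm{polylog}\,K$ sensors at integer positions needs $\exp(K^{1-o(1)})$ snapshots, in the worst case, to reach resolution $K^{-1-\epsilon}$. We then remove the loss on ULAs. For all frequencies and source covariances with a nonsingular Fisher matrix, one semidefinite program estimates each frequency within a factor $O(K^3\sqrt{\log N})$ of the root CRB. It needs $O(K^8(1+L_\star)\log N)$ snapshots, where $L_\star$ is the snapshot number at which the CRB itself predicts resolution. A two-point lower bound shows that this accuracy is optimal up to the stated factor.

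## I. Introduction

Direction-of-arrival estimation with an $N$-element uniform linear array (ULA) amounts to recovering distinct frequencies $\mathcal T=\{f_k\}_{k=1}^K\subset[0,1)$ from $L$ snapshots
$$Y=AS+E. \tag{1}$$
The columns of $A$ are the steering vectors $a(f_k)=[1,z_k,\dots,z_k^{N-1}]^T$ with $z_k=e^{i2\pi f_k}$. The columns of $S$ are source signals with covariance $\Sigma$, and $E$ is noise of variance $\sigma^2$. We call $(\mathcal T,\Sigma,\sigma)$ a *scene*.

Multipath propagation makes $\Sigma$ singular, and MUSIC and ESPRIT then fail. The standard remedy is spatial smoothing (SS), which averages the covariance matrices of overlapping $M$-element subarrays, either forward-only (FOSS) or forward-backward (FBSS) [1], [2]. Yang [3] proved that whenever SS-ESPRIT is consistent, its error is with high probability at most a scene-dependent coefficient times $\max\{\sigma,\sigma^2\}/\sqrt L$. In this qualitative sense, smoothing leaves no gap between infinitely and finitely many snapshots.

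The coefficient decides how many snapshots are actually needed. It contains a factor $4^K$, together with inverse powers of the least singular value of the subarray manifold and of the least eigenvalue of a Hadamard product. When these quantities are tiny, is the scene intrinsically hard, or has smoothing made it hard? In the second case, can an efficient algorithm do better? Our answer is the following.

**Theorem 1 (Informal).** *Assume Gaussian sources and white Gaussian noise.*

1. *For $K$ a multiple of four and $N\ge2K$, there is a ULA scene whose Cramér–Rao bound (CRB) is polynomial in $N$, while the coefficient of SS-ESPRIT is at least $e^{cK}/N^C$ for every subarray size that restores the rank.*
2. *Fix a smoothing scheme for $K$ coherent sources that uses $K\,\mathrm{polylog}\,K$ sensors at arbitrary integer positions. At a fixed noise level, it needs $\exp(K^{1-o(1)})$ snapshots to reach resolution $K^{-1-\epsilon}$ in the worst case.*
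3. *For every ULA scene with a nonsingular Fisher matrix, a polynomial-time estimator comes within a factor $\mathrm{poly}(K,\log N)$ of the CRB once $L\ge\mathrm{poly}(K,\log N)(1+L_\star)$. Here $L_\star$ is the snapshot number at which the CRB predicts resolution.*

The first statement holds because smoothing splits the aperture in the same way for all directions, while two sectors of one scene can require incompatible splits. The second holds because a smoothing scheme with few sensors is a small sumset. Additive combinatorics then forces a near-ambiguity in its manifold.

For the third statement we fit rational functions in a damped beamspace and relax the fit to a semidefinite program (SDP). We do not show that the relaxation is tight. We show instead that the Fisher matrix controls every feasible point, of any rank. As a consequence, on a ULA the CRB cannot underestimate the required number of snapshots by a factor exponential in $K$.

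### A. Relations to Prior Art

The Hadamard product view of smoothing is due to [4]. Eigenvalue lower bounds for such products appear in [3], [5], [6]. Our first result shows that no improvement of those bounds can make the guarantee for SS-ESPRIT comparable to the CRB.

Stability bounds for ESPRIT over classes of separated or clumped frequencies are given in [7]–[10]. The recent bounds of Huang and Liu [10] have the optimal order in the super-resolution factor for one snapshot. Their constants in that case are exponential in the clump size, and their multi-snapshot results assume a nonsingular amplitude covariance. We compare with the best accuracy in each individual scene and impose no clump structure or rank condition.

Comparing the root CRB with the separation is a classical resolution criterion [11]. MODE [12] is asymptotically efficient, but that theory does not say when the asymptotic regime begins. The closest result to our upper bound that we know is by Wen, Lu, Jiang and Chui [13]. They relate the risk of global least squares to a capped CRB for one cluster with fixed $K$. Our estimator is convex, and both its cost and its constants are polynomial in $K$.

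Several ingredients are borrowed:

- Exponential ill-conditioning of overly dense equispaced nodes, and the resulting indistinguishable pairs, appear in Moitra [14].
- The first-order expansion of ESPRIT is classical [15].
- Zhang et al. [16] study the Lagrange dual of the linearized constraints that we use, and characterize when it is exact. A different SDP, exact at sufficiently small noise, is given in [17].
- Lemma 5 uses the reproducing filters of [18], and our beam selection is the maximal-volume exchange of [19].

### B. Notation

The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Differences of frequencies are measured modulo one. We write $\mathrm{md}(\widehat{\mathcal T},\mathcal T)$ for the largest error under the best matching. The symbols $\odot$, ${}^\dagger$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Hadamard product, the pseudo-inverse, the Euclidean or spectral norm, and the Frobenius norm. The reversal matrix is $J$. The range of $A$ is $\mathcal V$, and $\Pi$ is the orthogonal projector onto $\mathcal V^\perp$.

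### C. Organization

Section II recalls smoothing and the CRB. Section III gives the lower bounds for smoothing. Section IV constructs the estimator, and Section V establishes its stability and resolution. The longer proofs are in the Appendices.

## II. Spatial Smoothing and the Cramér–Rao Bound

### A. Assumptions

Except in Section III-B, the array is a ULA with $N\ge K+1$. We use the following assumptions.

- **A1:** The entries of $E$ are i.i.d. $\mathcal{CN}(0,\sigma^2)$ with $\sigma>0$.
- **A2:** The columns of $S$ are i.i.d. $\mathcal{CN}(0,\Sigma)$, where $\Sigma\ge0$ may have any rank.
- **A3:** The noise is independent of the sources.

We write $R=A\Sigma A^H+\sigma^2I$ and $\widehat R=YY^H/L$.

### B. SS-ESPRIT

Let $K+1\le M\le N$ and $P=N-M+1$. FOSS averages the $P$ contiguous $M\times M$ principal submatrices of $\widehat R$. FBSS further averages the result $X$ with $J\overline XJ$. Either matrix can be written as
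$$B+\sigma^2I+W,\qquad B=A_M\Gamma A_M^H. \tag{2}$$
Here $A_M$ consists of the first $M$ rows of $A$, $\Gamma$ is the smoothed source covariance, and $W$ is a zero-mean sampling error.

Let $\widehat U$ contain $K$ leading eigenvectors of (2), and let $U$ be an orthonormal basis of the range of $A_M$. The spectral norm of the difference of their projectors is $\mathrm{dist}(\widehat U,U)$. Let $J_1$ and $J_2$ delete the last and the first row. SS-ESPRIT returns the arguments, divided by $2\pi$, of the eigenvalues of $(J_1\widehat U)^\dagger J_2\widehat U$. Its rank condition is $\Gamma>0$.

### C. The Cramér–Rao Bound

Let $D=[a'(f_1),\dots,a'(f_K)]$ and $G=\Sigma A^HR^{-1/2}$. The Fisher matrix of the frequencies per snapshot is [20]
$$F=\frac{2}{\sigma^2}\,\mathrm{Re}\big[(D^H\Pi D)\odot(GG^H)^T\big]. \tag{3}$$
We take (3) as a definition for every $\Sigma\ge 0$. Expanding the Frobenius norms gives, for all $\delta\in\mathbb C^K$,
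$$\sigma^2\,\delta^HF\delta=\|\Pi D\,\mathrm{diag}(\delta)G\|_F^2+\|\Pi D\,\mathrm{diag}(\overline\delta)G\|_F^2. \tag{4}$$

When $F>0$, we define
$$v_k=(F^{-1})_{kk},\qquad \Delta_k=\min\Big\{\frac1N,\ \min_{l\ne k}|f_k-f_l|\Big\},\qquad L_\star=\max_k\frac{v_k}{\Delta_k^2}. \tag{5}$$
Thus $v_k/L$ is the CRB of $f_k$, and every root CRB is at most its local separation $\Delta_k$ exactly when $L\ge L_\star$. We will often use the inequality $|\delta_k|^2\le v_k\,\delta^HF\delta$, in which $v_k$ is the best constant.

## III. Aperture Loss of Spatial Smoothing

### A. Uniform Linear Arrays

Let $K=2n$ with $n$ even, let $N\ge2K$, and let $\sigma=1$. Consider two sectors, each with sources indexed by $j=0,\dots,n-1$:

- Sector I has frequencies $2j/N$ and phases $\gamma=1$.
- Sector II has frequencies $(2n+3j/2)/N$, with $\gamma=1$ for even $j$ and $\gamma=i$ for odd $j$.

The phases refer to the array center. That is, $\Sigma=ss^H$ with $s_k=\gamma_ke^{-i\pi(N-1)f_k}$. The sources are fully coherent, have unit power, and are at least $1.5/N$ apart.

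**Theorem 2.** *Under A1–A3, the following hold for this scene.*

1. *$F>0$ and $\max_kv_k\le N^C$.*
2. *For FOSS or FBSS and every $M$ such that $\Gamma>0$, the SS-ESPRIT errors $\sqrt L(\widehat f_k-f_k)$ converge in law to $\mathcal N(0,\tau_k^2)$ as $L\to\infty$, and*
$$\max_k\tau_k^2\ge N^{-C}e^{cK}.$$
3. *For every $L\ge1$, with probability at least $1-1/N$, simultaneously for FOSS, FBSS and all $K+1\le M\le N$,*
$$\mathrm{dist}(\widehat U,U)\ge N^{-C}\min\Big\{1,\frac{e^{cK}}{\sqrt L}\Big\}.$$

*Proof.* See Appendix A. ∎

The rank condition does not detect the problem, since it holds for every $M$ from $K+1$ to $N-K+1$. Roughly, Sector I needs $P\ge N/2$ to be decorrelated, while Sector II needs $M\ge2N/3$ to be separated.

Statement 2 concerns the frequencies and is asymptotic in $L$. Statement 3 concerns the subspace, holds at every $L$, and covers a subarray size chosen after seeing the data.

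### B. Sparse Linear Arrays

A sensor at position $\omega\in\mathbb Z$ has response $e^{i2\pi\omega f}$. A smoothing scheme consists of a subarray $\mathcal S\subset\mathbb Z$ and a set of shifts $\mathcal P\subset\mathbb Z$. It reads the sensors in $\Omega=\mathcal S+\mathcal P$.

For fully coherent sources the smoothed signal covariance has rank at most $\min\{|\mathcal S|,2|\mathcal P|\}$, even with backward averaging. A scheme for $K$ such sources must therefore have $|\mathcal S|,|\mathcal P|\ge K/2$. This requirement alone limits its resolution, whatever its aperture.

**Theorem 3.** *Let $|\mathcal S|,|\mathcal P|\ge K/2$ and $N=|\mathcal S+\mathcal P|$. Put $\mu=\exp\big(C\log^{13}(4N/K)\big)$. For every prime $Q\ge\mu N$ there are two scenes, each with $K$ fully coherent sources on the grid $Q^{-1}\mathbb Z$ and source powers in $[1,9]$, with the following property. Under A1–A3, if*
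$$L\le\frac{\sigma^2e^{K/\mu}}{2N(K+1)^2},$$
*then every estimator that reads only the sensors in $\mathcal S+\mathcal P$ has $\mathrm{md}(\widehat{\mathcal T},\mathcal T)\ge1/(2Q)$ with probability at least $1/4$ in one of the two scenes.*

*Proof.* See Appendix B. ∎

Fix $\sigma$. If $N=O(K)$, then no geometry gives smoothing a worst-case resolution better than a constant times $1/N$ without exponentially many snapshots. If $N\le K\exp\big((\log K)^{1/14}\big)$, then $\mu=K^{o(1)}$. Choosing a prime $Q\in[K^{1+\epsilon}/2,K^{1+\epsilon}]$ gives statement 2 of Theorem 1.

The obstruction is the shift structure, not the number of sensors. With $O(K\log^4Q)$ randomly placed sensors, $\ell_1$ minimization recovers the amplitudes of every $K$-source scene on the same grid from one snapshot, with error $O(\sigma)$ and high probability [21], [22].

## IV. A Semidefinite Estimator

### A. A Damped Beamspace

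Let $\zeta_j=2^{1/N}e^{i2\pi j/N}$ for $j=0,\dots,N-1$, and define
$$\widetilde x_j=N^{-1/2}\sum_{n=0}^{N-1}x_n\zeta_j^{-n}. \tag{6}$$
By Parseval's identity, $\|x\|/2\le\|\widetilde x\|\le\|x\|$.

Put $q(z)=\prod_k(z-z_k)$. The ratio of any polynomial of degree at most $K$ to $q$ has the form
$$b(z)=\chi+\sum_{k=1}^K\frac{2\pi iz_k\,\delta_k}{z-z_k},\qquad\delta\in\mathbb C^K, \tag{7}$$
where $\chi$ is the coefficient of $z^K$ in that polynomial. The next lemma connects (7) to the Fisher matrix exactly, without linearization.

**Lemma 4.** *A vector $x$ lies in $\mathcal V$ if and only if $\widetilde x_j=\zeta_jp(\zeta_j)/q(\zeta_j)$ for all $j$, for some polynomial $p$ of degree less than $K$. If $b$ is given by (7) and $\widetilde x_j=b(\zeta_j)(\widetilde{As})_j$ for all $j$, then*
$$x-D\,\mathrm{diag}(\delta)s\in\mathcal V.$$
*Moreover, $|b(\zeta_j)-\chi|\le10N\sum_k|\delta_k|$.*

*Proof.* The transform of $[1,z,\dots,z^{N-1}]^T$ has entries $N^{-1/2}(1-z^N/2)\zeta_j/(\zeta_j-z)$. Partial fractions give the first claim.

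Differentiating this formula shows that, modulo transforms of vectors in $\mathcal V$, the transform of $a'(f_k)$ equals that of $a(f_k)$ multiplied by $2\pi iz_k/(\zeta_j-z_k)$. For $l\ne k$, the same multiplier keeps $a(f_l)$ in $\mathcal V$, by the first claim. This proves the second claim. The third follows from $|\zeta_j-z_k|\ge(\log2)/N$. ∎

The next lemma prevents the loss of any power of $N$.

**Lemma 5.** *Fix at most $2K$ points on the unit circle, counted with multiplicity. Let $\mathcal W\subset\mathbb C^N$ be spanned by the vectors $(n^rz^n)_{n=0}^{N-1}$, where $z$ is one of the points and $r\ge0$ is less than its multiplicity. There are weights $w_j\ge0$ with $\sum_jw_j\le\Lambda:=2500K^2$ such that*
$$\|x\|^2\le\sum_jw_j|\widetilde x_j|^2\qquad\text{for all }x\in\mathcal W.$$
*The same holds for the ordinary unitary DFT in place of (6).*

*Proof.* See Appendix C. ∎

### B. The Program

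The input consists of vectors $y_1,\dots,y_m\in\mathbb C^N$ and a tolerance $\varepsilon>0$. We seek finitely many tuples of polynomials $(q_r,p_{r1},\dots,p_{rm})$, with $\deg q_r\le K$ and $\deg p_{rl}<K$, such that
$$\sum_r\big|q_r(\zeta_j)(\widetilde y_l)_j-\zeta_jp_{rl}(\zeta_j)\big|^2\le\varepsilon^2\sum_r|q_r(\zeta_j)|^2\quad\text{for all }j,l,\qquad\sum_r|\chi_r|^2=1. \tag{8}$$
Here $\chi_r$ is the coefficient of $z^K$ in $q_r$.

Let $c_r$ stack the coefficients of the $r$th tuple. Then (8) is linear in $X=\sum_rc_rc_r^H\ge0$, so it is an SDP feasibility problem. From any solution, form the monic polynomial
$$\widehat q=\sum_r\overline{\chi_r}\,q_r,$$
whose coefficients lie in one column of $X$. The frequency estimates are the arguments of its roots divided by $2\pi$. There is no subarray size to choose.

**Proposition 6.** *Let $y_l=As_l+e_l$ with $\max_{j,l}|(\widetilde e_l)_j|\le\varepsilon$. Suppose that a matrix $F>0$ and weights $\mu_l\ge0$ satisfy*
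$$\delta^HF\delta\le\sum_l\mu_l\|\Pi D\,\mathrm{diag}(\delta)s_l\|^2\qquad\text{for all }\delta\in\mathbb C^K. \tag{9}$$
*Put $v_k=(F^{-1})_{kk}$, $\kappa=\sum_k\sqrt{v_k}/\Delta_k$ and $\rho=4\varepsilon\big(\Lambda\sum_l\mu_l\big)^{1/2}$. If $\rho\kappa\le1/100$, then (8) is feasible, and every solution gives, after ordering,*
$$|\widehat f_k-f_k|\le\pi\rho\sqrt{v_k},\qquad k=1,\dots,K.$$

*Proof.* By Lemma 4, the single tuple formed by $q$ and the numerators of the vectors $As_l$ is feasible.

Take any solution and write $b_r=q_r/q$ as in (7), with parameters $\chi_r$ and $\delta_r$. Set
$$\phi^2=\sum_r\delta_r^HF\delta_r,\qquad\beta^2=\max_j\sum_r|b_r(\zeta_j)|^2.$$
Define $x_{rl}\in\mathbb C^N$ by
$$(\widetilde x_{rl})_j=b_r(\zeta_j)(\widetilde{As_l})_j-\zeta_jp_{rl}(\zeta_j)/q(\zeta_j).$$
Dividing (8) by $|q(\zeta_j)|^2$ and using the noise bound gives $\sum_r|(\widetilde x_{rl})_j|^2\le4\varepsilon^2\beta^2$.

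By Lemma 4, $x_{rl}$ lies in the range of $[A,D]$, and $\Pi x_{rl}=\Pi D\,\mathrm{diag}(\delta_r)s_l$. Lemma 5, with each $z_k$ counted twice, therefore gives
$$\sum_r\|\Pi D\,\mathrm{diag}(\delta_r)s_l\|^2\le4\Lambda\varepsilon^2\beta^2.$$
Together with (9), this yields $\phi\le\rho\beta/2$.

Since $N\le1/\Delta_k$, the last claim of Lemma 4 gives $\beta\le1+10\kappa\phi$. Hence $\phi\le\rho/2+\phi/20$, and so $\phi\le\rho$.

The ratio $\widehat q/q$ has the form (7) with $\chi=1$ and $\delta=\sum_r\overline{\chi_r}\delta_r$. By Cauchy–Schwarz, $\delta^HF\delta\le\rho^2$. Hence the $k$th entry of $\delta$ has modulus at most $\rho\sqrt{v_k}$.

The discs $|z-z_k|\le4\pi\rho\sqrt{v_k}$ have radii at most $0.13\Delta_k$. They are disjoint because $|z_k-z_l|\ge4\max\{\Delta_k,\Delta_l\}$. On the boundary of the $k$th disc we have $|z-z_l|\ge3\Delta_l$ for $l\ne k$, so
$$|\widehat q/q-1|\le\tfrac12+\tfrac{2\pi}3\rho\kappa<1.$$
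By Rouché's theorem each disc contains exactly one root of $\widehat q$. Since $\arcsin t\le\pi t/2$, the frequency error is at most a quarter of the radius. ∎

### C. Compression of the Snapshots

Applying (8) to the raw snapshots would not average the noise. We therefore compress them into $2N$ vectors.

Let $u_i=a(i/N)/\sqrt N$ be the orthonormal DFT beams. For an index set $I$, put $U_I=[u_i]_{i\in I}$ and $\widehat R_I=U_I^H\widehat RU_I$. Fix a failure probability $\xi\in(0,1)$, and set
$$\ell=\log(2N/\xi),\qquad\eta=16\sqrt{K\ell/L}.$$

1. Start from any $I$ of size $K$. Exchange one index at a time, as long as some exchange more than doubles $\det\widehat R_I$.
2. Set $\widehat\sigma^2=\lambda_{\min}(\widehat R_{I\cup\{i_0\}})$ for some $i_0\notin I$.
3. Let $g_i$, $i\in I$, be the columns of $U_I\widehat R_I^{-1/2}$. For $i\notin I$, set
$$h_i=u_i-U_I\widehat R_I^{-1}U_I^H\widehat Ru_i,\qquad\nu_i=h_i^H\widehat Rh_i,\qquad g_i=h_i/\sqrt{\nu_i}.$$
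4. Output the vectors $y_i=(\widehat R-\widehat\sigma^2I_N)g_i$, their backward versions $J\overline{y_i}$, and $\varepsilon=4\eta\widehat\sigma$.

**Lemma 7.** *Under A1–A3, if $L\ge CK^4\ell$, then the following hold with probability at least $1-\xi$.*

1. *The $2N$ output vectors have the form $As_l+e_l$ with $\max_{j,l}|(\widetilde e_l)_j|\le3\varepsilon/4$, and $\varepsilon\le5\eta\sigma$.*
2. *Inequality (9) holds for the matrix (3), with $\sum_l\mu_l\le CK^3/\sigma^2$.*

*Proof.* See Appendix D. ∎

## V. Stability and Resolution of the Estimator

### A. Stability

The estimator consists of the compression followed by (8). Its only inputs are $Y$, $K$ and $\xi$.

**Theorem 8.** *There are absolute constants $C_1,C_2$ such that the following holds under A1–A3. If $F>0$ and*
$$L\ge C_1K^8(1+L_\star)\log(2N/\xi), \tag{10}$$
*then, with probability at least $1-\xi$, the program is feasible and every solution gives*
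$$|\widehat f_k-f_k|\le C_2K^3\sqrt{\log(2N/\xi)}\,\sqrt{\frac{v_k}{L}}\le\frac{\Delta_k}{30},\qquad k=1,\dots,K. \tag{11}$$

*Proof.* Lemma 7 gives $\rho\le CK^{5/2}\eta\le C'K^3\sqrt{\ell/L}$. Also, $\kappa\le K\sqrt{L_\star}$. For $C_1$ large enough, (10) makes the product of these two bounds at most $1/100$. Proposition 6 gives (11) with $C_2=\pi C'$. ∎

In the scene of Theorem 2, for fixed $\xi$, the error is therefore at most $N^C/\sqrt L$ once $L\ge N^C$.

The next theorem covers few snapshots, including a single one.

**Theorem 9.** *Assume A1 with $\sigma$ known, and let $S$ be any fixed matrix. Define $F^S$ by (3) with $SS^H$ in place of $GG^H$, and suppose that $F^S>0$. Put $v_k^S=((F^S)^{-1})_{kk}$ and $\ell'=\log(2NL/\xi)$. Apply (8) to the columns of $[Y,J\overline Y]$ with $\varepsilon=2\sigma\sqrt{\ell'}$. If $K^4L\ell'\,v_k^S\le c\Delta_k^2$ for all $k$, then with probability at least $1-\xi$,*
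$$|\widehat f_k-f_k|\le CK\sqrt{L\ell'\,v_k^S},\qquad k=1,\dots,K.$$

*Proof.* The $2NL$ transformed noise entries are circular Gaussian with variance at most $\sigma^2$. With probability at least $1-\xi$ they are all bounded by $\varepsilon/2$. By (4) and identity (17) of Appendix D, (9) holds for $F^S$ with $\mu_l=\sigma^{-2}$. Hence $\rho\le CK\sqrt{L\ell'}$, and Proposition 6 applies. ∎

**Remark 10 (Cost).** On the event used in Lemma 7, step 1 makes at most $K\log_2(2\|R\|/\sigma^2)$ exchanges. The SDP has order $O(NK)$ and $2N^2+1$ constraints.

Scale the data so that $\varepsilon=1$. The true tuple then satisfies each inequality in (8) with slack at least $\frac7{16}|q(\zeta_j)|^2\ge\frac7{16}(2N)^{-2K}$. Its coefficients are at most $3^K(1+\max_{j,l}|(\widetilde y_l)_j|)$. Adding a small multiple of the identity to its matrix $X$ and renormalizing gives an interior point with explicit inner and outer radii. The ellipsoid method thus needs a number of arithmetic operations polynomial in $N$, $L$ and $\log(\|R\|/\sigma^2)$.

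**Remark 11 (Unknown source number).** Suppose that only a bound $K\le\overline K\le N-1$ is known. Compress with $\overline K$ and use the least degree for which (8) is feasible. Theorem 8 then holds with $\overline K$ in place of $K$ in (10) and (11), and the selected degree is $K$. Indeed, multiplying a solution of lower degree by a power of $z$ would give a solution of degree $K$ with $\widehat q(0)=0$. The proof of Proposition 6 excludes this.

### B. Resolution

The CRB applies to unbiased estimators. The next theorem shows that $v_k$ limits all estimators.

**Theorem 12.** *Assume A1–A3 and $F>0$. Fix $k$ and $L$, and let*
$$t=\min\Big\{\frac1{3\sqrt L},\ \frac1{100K\sqrt{L_\star}}\Big\}.$$
*There is a scene $(\mathcal T',\Sigma',\sigma)$ with $|f_l'-f_l|\le\Delta_l/50$ for all $l$ and $|f_k'-f_k|\ge t\sqrt{v_k}/2$, such that the two laws of $Y$ are within total variation distance $1/2$. Hence every estimate of the $k$th frequency errs by at least $t\sqrt{v_k}/4$ with probability at least $1/4$ in one of the two scenes.*

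*Proof.* See Appendix E. ∎

**Corollary 13.** *Assume A1–A3 and $F>0$, and let $0<\theta<1/(400K)$. To locate every $f_k$ within $\theta\Delta_k$ with probability at least $1-\xi$, it suffices that*
$$L\ge CK^8(1+L_\star/\theta^2)\log(2N/\xi).$$
*If $L<L_\star/(144\theta^2)$, no estimator has this accuracy with probability greater than $3/4$ both in the scene and in the alternatives of Theorem 12.*

*Proof.* Apply Theorem 8, and apply Theorem 12 to an index that attains the maximum in (5). ∎

**Remark 14.** The condition $F>0$ holds in every scene in which some FOSS or FBSS matrix $\Gamma$ is positive definite. To see this, suppose that $F\delta=0$ for a small real $\delta\ne0$. The construction in Appendix E gives $\mathcal T'\ne\mathcal T$ whose steering vectors also span the range of $A\Sigma$. The range of $B$ then lies in the ranges of both $A_M$ and $A_M'$. These differ for $M\ge K+1$, so $\operatorname{rank}B<K$.

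## VI. Conclusion

A consistent smoothing scheme can be exponentially wasteful. On a ULA this happens for all subarray sizes at once, in a scene whose CRB is polynomial. On sparse integer arrays with nearly linearly many sensors, it prevents a fixed scheme from exploiting a large aperture in the worst case. On a ULA the loss is avoidable: whenever the Fisher matrix is nonsingular, one SDP matches the accuracy that it predicts, up to factors polynomial in $K$ and $\log N$.

We have not optimized the exponents and report no numerical experiments. Two questions remain open: whether the frequency error in Theorem 2 can be bounded from below at every finite $L$, and whether the factor $\mu$ in Theorem 3 can be reduced substantially.

## Appendix

### A. Proof of Theorem 2

We use centered steering vectors, obtained by multiplying a steering vector of length $m$ by $e^{-i\pi(m-1)f}$. The source amplitudes then become $\gamma_k$.

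Call $x$ *symmetric* if $J\overline x=x$. Centered steering vectors and their derivatives $d_k$ are symmetric. Inner products of symmetric vectors are real, and projection onto a span of symmetric vectors preserves symmetry. Every vector can be written as $x_1+ix_2$ with $x_1,x_2$ symmetric.

**The CRB.** Let $x=As$. For real $\delta$, (4) gives
$$\delta^TF\delta=\frac{2\|x\|^2}{1+\|x\|^2}\bigg(\Big\|\Pi\sum_{\gamma_l=1}\delta_ld_l\Big\|^2+\Big\|\Pi\sum_{\gamma_l=i}\delta_ld_l\Big\|^2\bigg). \tag{12}$$

Fix $k$. In units of $1/N$, the zeros of $z^N-1$ sit at the integers. Sector II covers the triples $\{h,h+1,h+2\}$ with $h=2n,2n+3,\dots,7n/2-3$. We move some zeros to obtain a monic polynomial $\Phi$ of degree $N$.

- If $\gamma_k=1$, move $2j+1$ to $2j$ for $0\le j<n$. In each triple, move $h+1$ to $h$ and $h+2$ to $h+3/2$.
- If $\gamma_k=i$, move $h+1$ and $h+2$ to $h+3/2$ in each triple.

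Then $\Phi$ vanishes at all sources, and it vanishes doubly at those with phase $\gamma_k$. No zero moves by more than one unit, and distinct zeros are at least one unit apart. Put $\Phi_r=\Phi/(z-z_k)^r$. We claim that
$$\max_{|z|=1}|\Phi_r(z)|\le N^C\quad(r=1,2),\qquad|\Phi_2(z_k)|\ge N^{-C}. \tag{13}$$

Given $|z|=1$, choose $z'$ with $z'^N=-1$ and $|z-z'|\le\pi/N$. The linear factors of $|z'^N-1|=2$ lie between $4t/N$ and $2$. Here $t\in\{1/2,3/2,\dots\}$ is the distance in units, and each value occurs at most twice. The corresponding factors of $|\Phi(z)|$ differ from these by at most $3\pi/N$, so the ratios lie within $1\pm2.4/t$.

Since $\sum1/t=O(\log N)$, the upper bound in (13) follows. For the lower bound, use the ratios when $t\ge5$. At most ten factors of $|\Phi_2(z_k)|$ remain, and each is at least $4/N$. Omitting a bounded number of reference factors changes a product by at most $N^C$. This proves (13).

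The coefficients of $\Phi_1$ define a linear functional on $\mathbb C^N$ of norm at most $N^C$. It vanishes on $\mathcal V$ and on every $d_l$ with $l\ne k$ and $\gamma_l=\gamma_k$. Its value on $d_k$ has modulus $2\pi|\Phi_2(z_k)|$. The bracket in (12) is therefore at least $N^{-C}\delta_k^2$.

Likewise, $\Phi_2$ annihilates all steering vectors except the $k$th, which gives $\|x\|\ge N^{-C}$. Hence $\delta^TF\delta\ge N^{-C}\delta_k^2$ for each $k$. This proves statement 1.

**The smoothed spectrum.** Take $n$ centered steering vectors of length $m$ with frequency spacing $h$, where $(m-1)h\le6/7$. Combine them with the coefficients of $((1-w)/2)^{n-1}$, whose squared norm is at least $1/n$. Up to a phase, each entry of the result is a value of this polynomial at a unimodular $w$ with $|\arg w|\le6\pi/7$. The Gram matrix of these vectors therefore has an eigenvalue at most $mn\cos^{2n-2}(\pi/14)$.

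Since $(M-1)+(P-1)<N$, one of two cases occurs.

- If $M-1\le4N/7$, apply this bound to the columns of $A_M$ in Sector II.
- If $P-1\le3N/7$, apply it to Sector I with $m=P$. For both FOSS and FBSS, the corresponding principal submatrix of $\Gamma$ is this real Gram matrix divided by $P$.

We also have
$$\lambda_K(B)\le\min\{\|\Gamma\|\lambda_{\min}(A_M^HA_M),\ \|A_M\|^2\lambda_{\min}(\Gamma)\},$$
with $\|\Gamma\|\le K$ and $\|A_M\|^2\le MK$. In both cases,
$$\lambda:=\lambda_K(B)\le N^3\cos^{K-2}(\pi/14). \tag{14}$$

**The sampling error.** Let $\alpha\perp\beta$ in $\mathbb C^M$, and in the FBSS case let both be symmetric. We claim that
$$\operatorname{Var}\big(\mathrm{Re}\,\alpha^HW\beta\big)\ge\frac{\|\alpha\|^2\|\beta\|^2}{8N^2L}. \tag{15}$$

For symmetric vectors, backward averaging does not change this real part, so it suffices to treat FOSS. The variable equals $\operatorname{tr}(H(\widehat R-R))$, where $H$ is the average of $P$ diagonal shifts of $H_0=(\alpha\beta^H+\beta\alpha^H)/2$. Since $R\ge I$, its variance is $\operatorname{tr}((HR)^2)/L\ge\|H\|_F^2/L$.

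Let $h$ and $h_0$ be the generating polynomials of corresponding diagonals of $H$ and $H_0$. Then $P(1-z)h=(1-z^P)h_0$. Inverting $1-z^P$ modulo $z^M$ gives
$$\|h_0\|\le2P\lceil M/P\rceil\|h\|\le2N\|h\|.$$
As $\|H_0\|_F^2=\|\alpha\|^2\|\beta\|^2/2$, we obtain (15).

**Statement 2.** When $\Gamma>0$, the range of $\widehat U$ is spanned by
$$A_M+(I-UU^H)WB^\dagger A_M+O(\|W\|^2).$$
The eigenvalues $z_k$ are simple, so first-order perturbation gives
$$\widehat f_k-f_k=\mathrm{Re}\,\alpha_k^HW\beta_k+O(\|W\|^2).$$
Here $\beta_k$ is the $k$th column of $B^\dagger A_M$, and $\alpha_k^H$ is the $k$th row of $(2\pi iz_k)^{-1}(J_1A_M)^\dagger(J_2-z_kJ_1)$.

The shift relation of a steering vector and its derivative give $\alpha_k^HA_M=0$ and $\alpha_k^Hd_k=1$, where $d_k$ now has length $M$. For FBSS, $\beta_k$ and $W\beta_k$ are symmetric. We may then replace $\alpha_k$ by its symmetric part, which preserves these identities and the expansion. In both cases, $\alpha_k\perp\beta_k$ and $\|\alpha_k\|\ge1/\|d_k\|\ge N^{-C}$.

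Finally, $B^\dagger=(B^\dagger A_M)\Gamma(B^\dagger A_M)^H$ gives $1/\lambda\le K^2\max_k\|\beta_k\|^2$. The central limit theorem, (14) and (15) prove statement 2.

**Statement 3.** Choose a unit vector $\beta$ in the range of $U$ with $B\beta=\lambda\beta$, and a unit vector $\alpha$ orthogonal to that range. For FBSS both can be chosen symmetric. Put $\widehat\Pi=I-\widehat U\widehat U^H$ and $d=\mathrm{dist}(\widehat U,U)$.

The matrix $B+W$ commutes with $\widehat\Pi$. By Weyl's inequality it has norm at most $\|W\|$ on the range of $\widehat\Pi$. Hence
$$d\|W\|\ge\|\widehat\Pi(B+W)\beta\|\ge|\alpha^HW\beta|-d\|W\|-d\lambda,$$
that is,
$$d\ge\frac{|\alpha^HW\beta|}{\lambda+2\|W\|}. \tag{16}$$

A real quadratic polynomial $Z$ in Gaussian variables satisfies $\Pr\big(|Z|\le t(\mathbb EZ^2)^{1/2}\big)\le C\sqrt t$ [23]. We apply this with (15) and take a union bound over the at most $2N$ schemes. With probability at least $1-1/(2N)$, all numerators in (16) are at least $N^{-C}/\sqrt L$.

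Also, $\|W\|\le\|\widehat R-R\|_F$ and $\mathbb E\|\widehat R-R\|_F^2=(\operatorname{tr}R)^2/L$. By Markov's inequality, $\|W\|\le N^C/\sqrt L$ for all schemes with probability at least $1-1/(2N)$. Substituting these bounds and (14) into (16) completes the proof. ∎

### B. Proof of Theorem 3

Put $\kappa=2N/K$, so that $|\mathcal S+\mathcal P|\le\kappa\min\{|\mathcal S|,|\mathcal P|\}$. We use three results from additive combinatorics. Multiples of sets denote iterated sumsets.

- *Ruzsa covering* [24]. Any finite set $\mathcal X$ is covered by at most $|\mathcal X+\mathcal Y|/|\mathcal Y|$ translates of $\mathcal Y-\mathcal Y$.
- *Plünnecke–Ruzsa* [24]. We have $|a\mathcal S-b\mathcal S|\le\kappa^{a+b}|\mathcal P|$.
- *Sanders* [25, Theorem 1.1]. The set $\Omega-\Omega$ contains a proper progression $\mathcal G=\{\sum_{i=1}^dn_ip_i:|n_i|\le L_i\}$ with $d\le C\log^6(2\kappa)$ and $|\mathcal G|=\prod_i(2L_i+1)\ge N\exp(-C\log^7(2\kappa))$.

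We may assume that all $L_i\ge1$. By the first result, $\Omega$ is covered by at most $\kappa$ translates of $2\mathcal S-\mathcal S$. By the second, $|2\Omega-\Omega|\le\kappa^{12}N$. Therefore
$$\prod_iL_i\le|\mathcal G|\le|\Omega+\mathcal G|\le\kappa^{12}N.$$
Covering once more, $\Omega$ lies in $m\le\exp(C\log^7(2\kappa))$ translates of $\mathcal G-\mathcal G$.

Choose the constant in $\mu$ so that $\mu\ge4m^2$ and $\mu N>\prod_i(8mdL_i)$. By the pigeonhole principle there is $\theta\in\{1/Q,\dots,(Q-1)/Q\}$ such that each $p_i\theta$ is within $1/(8mdL_i)$ of an integer.

Modulo one, $\Omega\theta$ then lies in $m$ arcs of length $1/(2m)$. Their complement contains an arc of length $1/(2m)$. Its midpoint $\varphi$ is at distance at least $1/(4m)$ from $\Omega\theta$.

Let $n\in\{K-1,K\}$ be odd, and put $j_0=(n-1)/2$. For $j=0,\dots,K$, define
$$c_j=\binom n{j_0}^{-1}\binom nje^{-i2\pi j\varphi}.$$
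Then $|c_j|\le1$, with equality at $j_0$ and $j_0+1$. For $\omega\in\Omega$, the binomial theorem gives
$$\Big|\sum_jc_je^{i2\pi\omega j\theta}\Big|^2\le(K+1)^2\cos^{2n}\frac\pi{4m}\le(K+1)^2e^{-K/\mu}.$$

The frequencies $j\theta$, $0\le j\le K$, are distinct grid points because $Q>K$ is prime. Give them amplitudes $s_{j_0}=0$, $s_{j_0+1}=-c_{j_0+1}$ and $s_j=2$ otherwise, and let $s'=s+c$. Each of $s$ and $s'$ has exactly $K$ nonzero entries, with moduli in $[1,3]$. Their supports differ, so their matched distance is at least $1/Q$.

Define the two scenes by multiplying these amplitudes by a common $\mathcal{CN}(0,1)$ waveform. Even if the waveform is revealed, the Kullback–Leibler divergence between the two data sets on $\Omega$ is at most
$$LN(K+1)^2e^{-K/\mu}/\sigma^2\le1/2.$$
By Pinsker's inequality the total variation distance is at most $1/2$. The two success events are disjoint, so one of them fails with probability at least $1/4$ in its own scene. ∎

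### C. Proof of Lemma 5

Let there be $m\le2K$ points $z_1,\dots,z_m$. If $N<8m^2$, take $w_j=4$. Otherwise put $r=\lfloor N/(2m)\rfloor\ge N/(4m)$.

By a theorem of Halász [26] (see [27] for the sharp constant), there is a polynomial $h$ of degree at most $r$ with $h(0)=1$, $h(1)=0$ and $|h|\le e^{2/r}$ on the unit circle. Write
$$\prod_{l=1}^mh(z/z_l)=1-\varphi(z),\qquad\varphi(z)=\sum_{1\le t\le N/2}\varphi_tz^t.$$
Parseval's identity gives $\sum_t|\varphi_t|^2\le e^{16m^2/N}-1\le52m^2/N$.

Put $\psi(z)=\sum_t\overline{\varphi_t}z^{-t}$. Both $1-\varphi$ and $1-\psi$ vanish at the given points with the required multiplicities. Every $x\in\mathcal W$ therefore satisfies
$$x_n=\sum_t\varphi_tx_{n+t}\quad(n<N/2),\qquad x_n=\sum_t\overline{\varphi_t}x_{n-t}\quad(n\ge N/2).$$

Multiplying the transform by $\zeta_j^t$ replaces $x_n$ by $x_{n+t}$ whenever $0\le n+t<N$. Thus the vectors with transforms $\varphi(\zeta_j)\widetilde x_j$ and $\psi(\zeta_j)\widetilde x_j$ agree with $x$ on its first and second half, respectively. The claimed inequality follows with
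$$w_j=4\big(|\varphi(\zeta_j)|^2+|\psi(\zeta_j)|^2\big).$$
Discrete Parseval gives $\sum_jw_j\le12N\sum_t|\varphi_t|^2\le624m^2\le\Lambda$. The argument also applies to $\zeta_j=e^{i2\pi j/N}$. ∎

### D. Proof of Lemma 7

Write $\|x\|_R^2=x^HRx$, and similarly for $\widehat R$. Up to conjugation, each entry of the transform of $x$ or of $J\overline x$ equals $t^Hx$ for one of $2N$ fixed vectors $t$ with $\|t\|\le1$.

**The good event.** Consider the subspaces spanned by $\mathcal V$, any $K+1$ beams, and one vector $R^{-1}t$. There are at most $2N^{K+2}$ of them, each of real dimension at most $8K$.

A real standard Gaussian $p\times L$ matrix $Z$ satisfies $\|ZZ^T/L-I\|\le2\epsilon+\epsilon^2$, where $\epsilon=\sqrt{p/L}+u$, with probability at least $1-2e^{-Lu^2/2}$ [28, Example 6.2]. In each subspace, apply this to the real and imaginary parts of the whitened data, with $u=\sqrt{6K\ell/L}$. With probability at least $1-\xi$,
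$$|x^H(\widehat R-R)x'|\le\eta\|x\|_R\|x'\|_R$$
whenever $x$ and $x'$ lie in one such subspace. This event covers the data-dependent set $I$, and we work on it from now on. The assumption on $L$ gives $\eta\le1/3$ and $36K\Lambda\eta^2\le1$.

**The selected beams.** Any $K+1$ beams have a population covariance with least eigenvalue exactly $\sigma^2$. Hence $|\widehat\sigma^2-\sigma^2|\le\eta\sigma^2$, and $\varepsilon\le5\eta\sigma$. Since $\|g_i\|_{\widehat R}=1$, we also have $\|g_i\|_R^2\le1/(1-\eta)$.

For $i\notin I$ we have $\nu_i=\det\widehat R_{I\cup\{i\}}/\det\widehat R_I$. By the stopping rule and Cramer's rule, every diagonal entry of $\widehat R_{I\cup\{i\}}^{-1}$ is at most $2/\nu_i$. Taking the trace gives
$$\nu_i\le2(K+1)(1+\eta)\sigma^2\le6K\sigma^2.$$

**The noise.** Direct expansion gives $y_i=As_i+e_i$, where
$$s_i=\Sigma A^HR^{-1}\widehat Rg_i,\qquad e_i=\sigma^2R^{-1}(\widehat R-R)g_i+(\sigma^2-\widehat\sigma^2)g_i.$$
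We have $\|R^{-1}t\|_R\le1/\sigma$ and $\|g_i\|\le\|g_i\|_R/\sigma$. Therefore
$$|t^He_i|\le2\eta\sigma\|g_i\|_R\le\frac{2\eta\widehat\sigma}{1-\eta}\le\frac{3\varepsilon}4.$$

The map $x\mapsto J\overline x$ is an isometry. It sends $As$ to $As^{\rm b}$, where $s^{\rm b}_k=z_k^{1-N}\overline{s_k}$. This proves statement 1. The same map sends $a'(f_k)$ to $z_k^{1-N}a'(f_k)$ modulo $\mathcal V$, so
$$\|\Pi D\,\mathrm{diag}(\delta)s^{\rm b}\|=\|\Pi D\,\mathrm{diag}(\overline\delta)s\|. \tag{17}$$

**The signal.** Let $x\in\mathcal V$. Let $x'$ be its residual after $R$-orthogonal projection onto the range of $U_I$. Then $U_I^HRx'=0$, and $Rx'$ lies in the span of $\mathcal V$ and the $K$ selected beams.

Apply Lemma 5 to this span with the ordinary DFT. The weights do not depend on $x$, and
$$\|x'\|_R^2\le\sigma^{-2}\|Rx'\|^2\le\sigma^{-2}\sum_{i\notin I}w_i|u_i^HRx'|^2\le6K\sum_{i\notin I}w_i|g_i^HRx'|^2.$$
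The last step uses $u_i^HRx'=h_i^HRx'$.

For $i\notin I$ we have $g_i^H\widehat RU_I=0$, so $g_i^H\widehat Rx'=g_i^H\widehat Rx$. Consequently,
$$|g_i^HRx'|^2\le2|g_i^H\widehat Rx|^2+3\eta^2\|x'\|_R^2.$$
Absorbing the last term gives $\|x'\|_R^2\le24K\sum_{i\notin I}w_i|g_i^H\widehat Rx|^2$.

The vectors $g_i$, $i\in I$, form an $\widehat R$-orthonormal basis of the range of $U_I$. Therefore
$$\sum_{i\in I}|g_i^H\widehat Rx|^2\ge\|x\|_{\widehat R}^2-\|x'\|_{\widehat R}^2\ge\tfrac23\|x\|_R^2-\tfrac43\|x'\|_R^2.$$
Put $m_i=2$ for $i\in I$ and $m_i=48Kw_i$ otherwise. The last two bounds give
$$\|x\|_R^2\le\sum_im_i|g_i^H\widehat Rx|^2,\qquad\sum_im_i\le CK^3.$$

For any $c\in\mathbb C^K$, the vector $x=R^{-1}A\Sigma c$ lies in $\mathcal V$. Substituting it shows that $GG^H\le\sum_im_is_is_i^H$. By (4) and (17), inequality (9) holds with weight $m_i/\sigma^2$ on both $y_i$ and $J\overline{y_i}$. ∎

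### E. Proof of Theorem 12

Rescale so that $\sigma=1$. Let $\delta$ be the $k$th column of $F^{-1}$ multiplied by $t/\sqrt{v_k}$. Then $\delta$ is real, and
$$\delta^TF\delta=t^2,\qquad\delta_k=t\sqrt{v_k},\qquad\sum_l|\delta_l|/\Delta_l\le tK\sqrt{L_\star}\le1/100.$$
Define $b$ by (7) with $\chi=1+i\pi\sum_l\delta_l$. On the unit circle,
$$b(e^{i2\pi f})=1+\sum_l\pi\delta_l\cot\pi(f-f_l).$$

Suppose that $\delta_l\ne0$. The $l$th term is below $-1.9$ at $f=f_l-\delta_l/2$, and it is at least $-1/2$ at $f=f_l-2\delta_l$. At both points the other terms total at most $0.02$ in modulus. Hence $b$ has a zero $f_l'$ between them. If $\delta_l=0$, put $f_l'=f_l$. These $K$ distinct frequencies give all the roots of $qb$, and they satisfy the stated displacement bounds.

Let $\mathcal V'$ be the span of their steering vectors, and let $\Pi'$ project onto its orthogonal complement. By Lemma 4, dividing transforms by $b(\zeta_j)$ maps $\mathcal V$ onto $\mathcal V'$, and $|b(\zeta_j)|\ge0.9$.

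Lemma 4 also shows that $b\cdot\widetilde{As}$ is the transform of a vector in $\mathcal V$ plus $\Pi D\,\mathrm{diag}(\delta)s$. Dividing by $b$ gives $\|\Pi'As\|\le3\|\Pi D\,\mathrm{diag}(\delta)s\|$ for every $s$. Since $AG=(R-I)R^{-1/2}$, we obtain from (4)
$$\operatorname{tr}\big(\Pi'(R+R^{-1}-2I)\big)=\|\Pi'AG\|_F^2\le\tfrac92t^2.$$

Set $R'=(I-\Pi')R(I-\Pi')+\Pi'$. Then $R'-I\ge0$ has its range in $\mathcal V'$, so $R'$ is the covariance of a scene with frequencies $\mathcal T'$.

Let the subscript $22$ denote compression to $\mathcal V'^\perp$. By the Schur complement formula, the Kullback–Leibler divergence of $\mathcal{CN}(0,R)$ from $\mathcal{CN}(0,R')$ equals
$$\operatorname{tr}(R_{22}-I)+\log\det(R^{-1})_{22}\le\operatorname{tr}\big(R_{22}+(R^{-1})_{22}-2I\big)\le\tfrac92t^2.$$
For $L$ snapshots it is at most $1/2$. Pinsker's inequality and the two-point argument of Appendix B complete the proof. ∎
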